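# The Exact Price of Protecting Individual Data in Ultra-High-Dimensional Integrative Regression with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-site studies exchange summary statistics in order to protect patients, yet in high dimensions the usual summaries identify them. We determine how much accuracy is compatible with a formal guarantee. We call a protocol *shielded* if its transcript carries vanishing information about any record, even for an adversary who knows the population and a fraction $\rho$ of the other records at that site.

We study $s$-sparse heterogeneous linear and logistic regression at $M$ sites of size $n$. The $p$ covariates are Gaussian with unknown sparse precision matrices, and we assume $\log n\ll\log p$, $s\log p\le n^{1/20}$ and $M=o(n/\log^2p)$. Protection is required under this model, and all messages are public. We find the minimax risk of one-shot shielded protocols with its exact constant. For fixed $M$ we also find the exact boundary for variable selection. Both are attained by thresholding local estimates and adding decoys whose probabilities oscillate with the data.

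For fixed $M$, protection against an adversary holding $o(n)$ records costs nothing to first order, whereas pure differential privacy permits no gain over a single site. For fixed $\rho$, the network is worth at most $\operatorname{arcosh}(1/\rho)/\sqrt{1-\rho^2}$ sites, whatever the number of communication rounds. This ceiling is attained as $M\to\infty$.

## 1 Introduction

### 1.1 Background

The DataSHIELD framework (Wolfson et al., 2010) lets institutions analyze their data jointly while releasing only summaries. Cai, Liu and Xia (2022), hereafter CLX, brought it to heterogeneous sparse regression in ultra-high dimension. In their method, SHIR, each site sends one Hessian and one gradient-based vector. Under a sparsity condition, the result matches the estimator computed from the pooled individual patient data (IPD). CLX contrast this with differential privacy, which they regard as too restrictive in high dimensions. They leave larger networks and additional rounds of communication as open directions.

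DataSHIELD does not specify how much a summary may reveal, and when $p>n$ this matters. The local Hessian is a positively weighted sum of the matrices $X_iX_i^\top$. Its range contains the covariate vector of every participant. For a continuous design, it almost surely does not contain that of a non-participant. The SHIR summary therefore gives an error-free membership test.

This leaves the underlying question open. Can any summaries both protect individuals and deliver the accuracy of pooling, and if not, what is the best compromise?

### 1.2 Related Work

Lee et al. (2017), Battey et al. (2018) and CLX obtain pooled rates from one round of communication, without a disclosure guarantee. Amiraz, Krauthgamer and Nadler (2022) recover a sparse support by local thresholding and central voting. Homer et al. (2008) and Dwork et al. (2015) show that a large collection of accurate marginal statistics reveals membership.

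With a trusted curator, differential privacy is compatible with sparse regression (Cai, Wang and Zhang, 2021; Gu and Cai, 2026). Without one, lower bounds polynomial in the dimension appear. See Duchi and Rogers (2019) for the local model, and Zhang, Nakada and Zhang (2024) for sparse means across several sites. Li et al. (2024) study federated private regression. These guarantees are directed at an adversary who may know every record but one.

Treating the unknown records as a source of noise is the idea of noiseless privacy (Bhaskar et al., 2011; Bassily et al., 2013; Desfontaines et al., 2019). Our definition combines that idea with the mutual information formulation of Cuff and Yu (2016). Closest in spirit to our construction is the work of Rassouli, Rosas and Gündüz (2020). They use linear programming to design releases that are independent of each single sample but informative about a latent variable. We are not aware of an earlier minimax theory for high-dimensional regression under such constraints.

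Our proofs borrow several ideas:

- the duality between moment matching and approximation (Cai and Low, 2011);
- inversion of an erasure channel, as in population recovery (Moitra and Saks, 2013);
- control of selection bias by mutual information (Russo and Zou, 2016);
- factorization of transcript likelihoods (see Braverman et al., 2016).

### 1.3 Our Contribution

In the Gaussian-design model of Section 2, the minimax risk of a single site is asymptotic to $2s\log p/(nh)$, where $h$ is a lower bound on the Fisher information. For fixed $M$, pooling multiplies this by $1/M$. We prove that the best one-shot shielded protocol multiplies it by an explicit number $R_\rho(1/M)$. The answer is the same whether the permitted leakage per record is $n^{-1/2}$ or $p^{o(1)}$ nats.

The lower bound covers arbitrary messages of arbitrary length. The upper bound comes from a closed-form mechanism. We also obtain the sharp selection boundary for effects that differ between a fixed number of sites, and a ceiling on accuracy that applies to interactive protocols.

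### 1.4 Outline of the Paper

Section 2 gives the setting and Section 3 the method. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Shielded Integrative Analysis

### 2.1 Model and Notation

The $M$ sites are independent. Site $m$ holds $n$ i.i.d. records $D_i^{(m)}=(X_i^{(m)},Y_i^{(m)})$. Here $X\sim N(0,\Sigma^{(m)})$, and $Y$ given $X$ has density $\exp\{yt-\psi(t)\}$ with respect to a base measure, where $t=X^\top\beta^{(m)}$. We take $\psi(t)=t^2/2$ (linear regression with unit noise variance) or $\psi(t)=\log(1+e^t)$ (logistic regression). Let $H^{(m)}=\mathsf E\{\psi''(X^\top\beta^{(m)})XX^\top\}$, and let $\mathcal S$ be the union of the supports of the $\beta^{(m)}$.

Fix constants $h>0$ and $C_0>4h$. The class $\mathcal P$ consists of all parameters such that $|\mathcal S|\le s$ and, at each site,
$$\|\beta^{(m)}\|_2\le C_0,\qquad \Sigma^{(m)}\preceq C_0\mathbb I,\qquad H^{(m)}\succeq h\mathbb I,$$
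and each row of $(\Sigma^{(m)})^{-1}$ has at most $s$ nonzero entries. The numbers $s,h,C_0$ are known. The following condition is assumed throughout.

**Condition 1.** As $n\to\infty$, $\log n=o(\log p)$, $s\log p\le n^{1/20}$ and $M=o(n/\log^2p)$.

Write $L=\log p$. Every fixed power of $n$ is then $p^{o(1)}$. The standard normal density is $\gamma$, and $G$ denotes a standard normal variable. The positive constants $c,C$ may change between lines.

### 2.2 Protocols and Shielding

A *protocol* starts with a public random seed. The sites then broadcast finitely many messages. Each message depends on the sender's data, the sender's private randomness, the seed and the earlier messages. The transcript $\Pi$ consists of the seed and all messages, and estimators are functions of $\Pi$. A protocol is *one-shot* if each site sends one message, which does not depend on the other messages.

**Definition 1.** A protocol is $(\rho,\epsilon)$-*shielded* if the conditional mutual information satisfies
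$$I\big(\Pi;D_i^{(m)}\mid D_A^{(m)}\big)\le\epsilon$$
for every parameter in $\mathcal P$, every site $m$, every $A\subset[n]$ with $|A|\le\rho n$, and every $i\notin A$.

**Remark 1.** Consider an adversary who knows the parameter, $\Pi$ and $D_A^{(m)}$. By Pinsker's inequality, its advantage in distinguishing $D_i^{(m)}$ from a fresh record is at most $\sqrt{\epsilon/2}$. The same bound applies to its gain in probability of guessing any attribute of the record from the remaining attributes. For SHIR with $p>n$, the mutual information is infinite.

### 2.3 The Frontier

For $\rho\in(0,1)$, put
$$\vartheta=\operatorname{arcosh}(1/\rho),\qquad t_1=\frac{\sinh\vartheta-\vartheta}{2\vartheta},\qquad t_2=\frac{1-\rho}{4\rho},\qquad t_3=\frac{1-\rho}{\rho}.$$
For $a\in[0,1]$ and $b=1-a$, define
$$
R_\rho(a)=\begin{cases}
b\,\dfrac{\tanh\vartheta}{\vartheta}\cosh^2(\zeta/2), & a/b\le t_1\quad\text{(range I)},\\[4pt]
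(1+\rho)(a+b/2), & t_1\le a/b\le t_2\quad\text{(range II)},\\[2pt]
\big(\sqrt{\rho b}+\sqrt{(1-\rho)a}\big)^2, & t_2\le a/b\le t_3\quad\text{(range III)},\\[2pt]
1, & a\ge1-\rho,
\end{cases}
$$
where $\zeta\in[0,\vartheta]$ solves $\sinh\zeta-\zeta=2\vartheta a/b$. We often write $R$ for $R_\rho$. By Lemma 1, $R$ is continuous and concave, and it is strictly increasing on $[0,1-\rho]$.

Informally, a site needs a squared $z$-score of $2R(a)\log p$ before it can safely report a likelihood ratio of $p^a$. Without protection, $2a\log p$ would suffice.

## 3 Decoy-Augmented Regression Thresholding (DART)

Fix $0<\eta<\min(1-\rho,1/2)$, and put $L'=(1+\eta)L$ and $h_1=(1-\eta)h$. We omit the site index when describing local steps.

### 3.1 Local Scores

Use $n_0=\lceil n/\log n\rceil$ records to form pilot estimates $\tilde\beta$ of $\beta$ and $\tilde\Theta$ of $\Theta=H^{-1}$, with $\|\tilde\beta\|_0\le s$ and $0\preceq\tilde\Theta\preceq h^{-1}\mathbb I$. Call the pilot *good* if
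$$\|\tilde\beta-\beta\|_2+\|\tilde\Theta-\Theta\|_2\le Cn^{-2/5}.$$

Standard estimators give a good pilot with probability at least $1-p^{-3}$, uniformly over $\mathcal P$. With that probability, and for suitable tuning constants, the following two bounds hold:

- The linear or logistic LASSO has $\ell_2$ error at most $C\sqrt{sL/n_0}$ (Negahban et al., 2012).
- CLIME estimates $\Sigma^{-1}$ with spectral error at most $C\|\Sigma^{-1}\|_{1\to1}^2\,s\sqrt{L/n_0}\le Cs^2\sqrt{L/n_0}$ (Cai, Liu and Luo, 2011).

Keep the $s$ largest LASSO coefficients, and plug both estimates into the map $(\Sigma,\beta)\mapsto H^{-1}$, which is Lipschitz near the class. Then clip the eigenvalues to $[0,1/h]$.

On the remaining $n_1=n-n_0$ records, compute $e_i=Y_i-\psi'(X_i^\top\tilde\beta)$ and
$$Z=\sqrt{n_1h_1}\Big(\tilde\beta+n_1^{-1}\tilde\Theta\sum_iX_ie_i\Big)+\xi,\qquad \xi\sim N(0,\mathbb I-h_1\tilde\Theta).$$
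This is a rescaled debiased estimator, with noise added to decorrelate its coordinates. It stays at the site.

### 3.2 The Release

Let $\mathcal V=\{v\in\mathbb Z:|v|\le n,\ v^2\ge2R(\eta)L'\}$. For $v\in\mathcal V$ with $v^2\le2L'$, define $a_v\in[\eta,1-\rho]$ by $v^2=2R(a_v)L'$. For the other $v\in\mathcal V$, set $a_v=1+\eta$. Put $q_v=p^{-a_v}$ for $v\in\mathcal V$, and $a_0=0$.

Suppose $v>0$ and $a_v$ is in range I. Let $l=\lfloor(1-a_v)L'/\vartheta\rfloor$ and $x_0=\sqrt{2l\tanh\vartheta}$, and define
$$F(x_0\cosh\omega)=\exp\{l(\tfrac12\sinh2\omega-\omega)\},\qquad \operatorname{Re}\omega>0.$$
Since $l$ is an integer, $F$ is analytic on $\mathbb C\setminus[-x_0,x_0]$. For $x=x_0\cos\alpha$ with $\alpha\in[0,\pi]$, set
$$K_v(x)=\int_{v-1/2}^{v+1/2}\frac{\sin\{l(\alpha-\sin\alpha\cos\alpha)\}}{\pi F(y)(y-x)}\,dy.$$
Set $K_v(x)=0$ for $|x|>x_0$, and $K_{-v}(x)=K_v(-x)$. For all remaining $v\in\mathcal V$, set $K_v=0$.

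The site sends $T\in(\mathcal V\cup\{0\})^p$. Given $Z$, its coordinates are drawn independently with
$$\mathsf P(T_j=v\mid Z_j=x)=Q_v(x):=q_v+(1-p^{-\eta/2})\big[\mathbf 1\{\operatorname{round}(x)=v\}-K_v(x)\big],\qquad v\in\mathcal V,\tag{1}$$
and $T_j=0$ otherwise. Section A.2 checks that these are probabilities for large $n$.

The center selects $\widehat{\mathcal S}=\{j:\sum_ma_{T_j^{(m)}}\ge1+\eta\}$ and estimates
$$\hat\beta_j^{(m)}=T_j^{(m)}\,\mathbf 1\{j\in\widehat{\mathcal S}\}\big/\sqrt{n_1h_1}.$$

**Remark 2.** A large score is almost always reported truthfully, and a small one is occasionally replaced by a decoy. For a null coordinate, the adversary knows a component of $Z_j$ of variance about $\rho$. The chance of a truthful report depends on that component. The oscillating term $K_v$ makes the chance of a decoy depend on it in the opposite way. The cancellation is precise enough to survive summation over all $p$ coordinates. Decoys rarely coincide across sites, so the center can discard them.

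## 4 Theoretical Results

Unless stated otherwise, $\rho\in(0,1)$ is fixed. Define the normalized risk
$$\operatorname{Risk}(\hat\beta)=\frac{nh}{2s\log p}\ \sup_{\mathcal P}\ \mathsf E\,\frac1M\sum_{m=1}^M\|\hat\beta^{(m)}-\beta^{(m)}\|_2^2 .$$

### 4.1 Protection and Minimax Risk

**Theorem 1 (Shielding).** Under Condition 1, DART is $(\rho,n^{-1/2})$-shielded for all large $n$.

**Theorem 2 (Exact minimax risk).** Assume Condition 1 and $n^{-1/2}\le\epsilon\le p^{o(1)}$. Then
$$\inf\operatorname{Risk}(\hat\beta)=R_\rho(1/M)+o(1),$$
where the infimum is over all one-shot $(\rho,\epsilon)$-shielded protocols and all estimators.

DART approaches this value as $\eta\downarrow0$. When $M\to\infty$, the center applies its rule within groups of sites of large fixed size.

### 4.2 Equivalence with the IPD Analysis

**Corollary 1.** Assume Condition 1 with $M$ fixed. The minimax normalized risk with full access to the IPD is $1/M+o(1)$. For every sequence $\rho_n\to0$, this risk is attained by one-shot $(\rho_n,n^{-1/2})$-shielded protocols.

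Thus, in this model, the aim of CLX can be met together with a formal guarantee, provided that the adversary holds $o(n)$ records of a site.

### 4.3 More Sites and More Rounds

**Theorem 3 (Ceiling).** Assume Condition 1 and $\epsilon\le p^{o(1)}$. For every $(\rho,\epsilon)$-shielded protocol, with any number of rounds, and every estimator,
$$\operatorname{Risk}(\hat\beta)\ge R_\rho(0)-o(1)=\frac{\sqrt{1-\rho^2}}{\operatorname{arcosh}(1/\rho)}-o(1).$$

By Theorem 2, one round attains this bound when $M\to\infty$. The table gives the effective number of sites, $1/R_\rho(1/M)$.

| $\rho$ | $M=2$ | $M=4$ | $M=8$ | $M\to\infty$ |
|---|---|---|---|---|
| 0.5 | 1.00 | 1.07 | 1.19 | 1.52 |
| 0.1 | 1.21 | 1.53 | 1.86 | 3.01 |
| 0.01 | 1.42 | 1.99 | 2.63 | 5.30 |

**Remark 3.** A purely $\epsilon$-differentially private transcript is $(\rho,\epsilon)$-shielded for every $\rho<1$. Since $R_\rho(0)\to1$ as $\rho\to1$, it gives no first-order gain over a single site, even for $\epsilon=p^{o(1)}$. Together with Corollary 1, this makes precise the contrast that CLX draw between the two notions of protection.

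### 4.4 Sparsistency

Define the evidence function
$$J_\rho(r)=\begin{cases}0,&r\le R_\rho(0),\\ \text{the } a\in(0,1-\rho]\text{ with }R_\rho(a)=r,&R_\rho(0)<r\le1,\\ 2,&r>1.\end{cases}$$
The value 2 only records that one site suffices. Let $r_{mj}=nh(\beta_j^{(m)})^2/(2\log p)$.

**Theorem 4 (Selection boundary).** Assume Condition 1 with $M$ fixed.

(i) Fix $\delta>0$. For sufficiently small $\eta$, DART satisfies $\mathsf P(\widehat{\mathcal S}=\mathcal S)\to1$ uniformly over the parameters in $\mathcal P$ for which
$$\sum_mJ_\rho\{(1-\delta)r_{mj}\}\ge1+\delta\quad\text{for all }j\in\mathcal S.$$

(ii) Fix $r_1,\dots,r_M\in[0,1)$, not all zero, with $\sum_mJ_\rho(r_m)<1$. Consider any one-shot $(\rho,p^{o(1)})$-shielded protocol and any selector. There are parameters in $\mathcal P$ with $r_{mj}=r_m$ for all $j\in\mathcal S$ along which $\mathsf P(\widehat{\mathcal S}=\mathcal S)\to0$.

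In particular, a site whose signal strength is below $R_\rho(0)$ contributes nothing to the boundary.

## 5 Discussion

In the model studied here, the value of a research network is governed by the share of each site's records that an adversary may already hold. A vanishing share permits the full efficiency of any fixed number of sites. A fixed share $\rho$ caps the network at about $\log(2/\rho)$ sites when $\rho$ is small, and additional rounds do not lift the cap.

The results have several limits. Shielding is an average guarantee under the model, and so is weaker than differential privacy. The proof for DART uses Gaussian covariates. The lower bounds extend to every larger model class, but they concern public transcripts and do not cover secret channels or computational cryptography. The asymptotics require $\log p\gg\log n$, and we make no claim about performance at moderate dimensions. Upper bounds for discrete covariates, and the exact interactive risk for fixed $M$, remain open.

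## Supplementary Material

### A.1 The frontier

**Lemma 1.** $R_\rho(a)$ is continuous in $(\rho,a)$, concave in $a$, and strictly increasing on $[0,1-\rho]$. Moreover $R_\rho(a)\ge a$, and $R_\rho(a)\to a$ as $\rho\to0$.

*Proof.* Comparing power series gives $t_1\le(\cosh\vartheta-1)/4=t_2$. The four pieces agree at their endpoints. Write $R(a)=b\,\tau(a/b)$. On the four pieces, $\tau'(t)$ equals
$$\tanh\vartheta\coth(\zeta/2),\qquad1+\rho,\qquad1-\rho+\sqrt{\rho(1-\rho)/t},\qquad1.$$
This is continuous and nonincreasing, so $\tau$ and hence $R$ are concave. Inside range III, $R<1$ by Cauchy–Schwarz. Concavity now gives strict monotonicity and $R(a)\ge a$. Finally, a fixed $a\in(0,1)$ lies in range I for small $\rho$, and $\cosh^2(\zeta/2)\sim\vartheta a/b$ as $\rho\to0$. ∎

### A.2 Analysis of DART

All estimates in this section are uniform over $\mathcal P$, $j$ and $v$.

Let $a=a_v$ be in range I, with $v>0$. Then $v=x_0\cosh(\zeta/2)+o(1)$, and $\zeta$ is bounded away from zero because $a\ge\eta$. For $|y-v|\le1/2$, it follows that
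$$y-x_0\ge c\sqrt L,\qquad\log F(y)=aL'+o(L).\tag{2}$$
Hence $|K_v|\le q_v/2$. Since $\sum_{v\in\mathcal V}q_v\le2np^{-\eta}$, formula (1) defines a distribution. All its probabilities, including that of $0$, are at least $p^{-2}$.

**Lemma 2.** Put $\mu=\sqrt{n_1h_1}\,\beta$, and condition on a good pilot. Then $\|\mathsf EZ-\mu\|_2\le Cn^{-3/10}$, and
$$\mathsf Ee^{\lambda(Z_j-\mu_j)}\le e^{\lambda^2/2+o(L)}\quad\text{for }\lambda=O(\sqrt L).\tag{3}$$
For $j\notin\mathcal S$ and $v\in\mathcal V$,
$$\mathsf P(T_j=v)\le p^{-a_v+o(1)}.\tag{4}$$

*Proof.* Since $\psi''$ is bounded and Lipschitz, $\mathsf E(Xe)=H(\beta-\tilde\beta)+O(n^{-4/5})$ in $\ell_2$. Likewise $\operatorname{Cov}(Xe)=H+o(1)$ in spectral norm. These give the bound on the mean and $\operatorname{Cov}(Z)=\mathbb I+o(1)$.

The summands $(\tilde\Theta X_ie_i)_j$ have bounded sub-exponential norm. Cumulants beyond the second therefore contribute $O(|\lambda|^3/\sqrt n)$, which proves (3).

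Finally, $\mathsf P(T_j=v)\le\frac32q_v+\mathsf P(|Z_j|\ge|v|-\frac12)$. We have $v^2/2\ge a_vL$ by Lemma 1, so (4) follows from the Chernoff bound. ∎

Define
$$\Delta_v(u)=\mathsf EQ_v(u+\sqrt{1-\rho}\,G)-q_v,\qquad\chi_v(u)=\min\{\Delta_v(u)^2/q_v,\ |\Delta_v(u)|\}.$$

**Lemma 3 (Cancellation).** For $v\in\mathcal V$ and $|u|\le2\sqrt L$,
$$\chi_v(u)\le\exp\{-L'+u^2/(2\rho)+o(L)\}.$$

*Proof.* By symmetry, take $v>0$. Let $\gamma_u$ be the $N(u,1-\rho)$ density, extended to $\mathbb C$. Write $a=a_v$ and $b=1-a$.

*Range I.* Let $\Gamma$ be the ellipse $\operatorname{Re}\omega=\vartheta/2+L^{-1/4}$. It has length $O(\sqrt L)$ and encloses $[v-\frac12,v+\frac12]$ at distance at least 1. At $x_0\cos\alpha$, the upper and lower boundary values of $F$ are $\exp\{\mp\mathrm il(\alpha-\sin\alpha\cos\alpha)\}$. Cauchy's formula on the region between $\Gamma$ and the segment gives
$$\gamma_u(y)-\int_{-x_0}^{x_0}\gamma_u(x)\frac{\sin\{l(\alpha-\sin\alpha\cos\alpha)\}}{\pi F(y)(y-x)}dx=\frac1{2\pi\mathrm iF(y)}\oint_\Gamma\frac{\gamma_u(z)F(z)}{z-y}dz.$$
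Integrating the left side over $|y-v|\le\frac12$ gives $\Delta_v(u)/(1-p^{-\eta/2})$.

Consider first $z=z_1+\mathrm iz_2=x_0\cosh(\vartheta/2+\mathrm i\alpha)$. Then $z_1^2/(1+\rho)=l\sinh\vartheta\cos^2\alpha$ and $z_2^2/(1-\rho)=l\sinh\vartheta\sin^2\alpha$. Thus
$$\log|F(z)|=\frac{z_1^2}{2(1+\rho)}-\frac{z_2^2}{2(1-\rho)}-\frac{l\vartheta}2,$$
and consequently
$$\log|\gamma_u(z)F(z)|=\frac{z_1^2}{2(1+\rho)}-\frac{(z_1-u)^2}{2(1-\rho)}-\frac{l\vartheta}2+O(1)\le\frac{u^2}{4\rho}-\frac{bL'}2+O(1).$$
Moving to $\Gamma$ changes this by $O(L^{3/4})$. Together with (2), we obtain
$$|\Delta_v(u)|\le\exp\{-(a+b/2)L'+u^2/(4\rho)+o(L)\}.$$
Square this bound and use $1/q_v\le e^{aL'}$.

*Ranges II and III.* Put $u=\sqrt{2\rho L'}\,y$ and $d(y)=(\sqrt{R(a)}-\sqrt\rho\,y)^2/(1-\rho)$. Since $K_v=0$, we have $|\Delta_v(u)|\le e^{-L'd(y)+o(L)}$. It suffices to show that
$$y^2+\max\{2d(y)-a,\ d(y)\}\ge1.\tag{5}$$
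In range II, $\min_y\{y^2+2d(y)\}=2R(a)/(1+\rho)=1+a$, which gives (5).

In range III, $d(\sqrt b)=a$, so the convex left side of (5) equals 1 at $y=\sqrt b$. Its left and right derivatives there are $2\sqrt b-4\sqrt{\rho a/(1-\rho)}\le0$ and $2\sqrt b-2\sqrt{\rho a/(1-\rho)}\ge0$. This point is therefore a minimum.

*The case $v^2>2L'$.* Use $\gamma_u(y)\le C\exp\{-y^2/2+u^2/(2\rho)\}$. ∎

**Proof of Theorem 1.** The sites are independent, so we consider one message $T$. By the chain rule and the independence of records,
$$I(T;D_i\mid D_A)\le I(T_{\mathcal S};D_i\mid D_{-i})+I(T_{\mathcal S^c};D_{A\cup\{i\}},T_{\mathcal S}).\tag{6}$$

*Step 1: active coordinates.* Let $D'$ be $D$ with record $i$ resampled. By convexity, the first term of (6) is at most $\mathsf E\,\mathrm{KL}(P_{T_{\mathcal S}|D}\|P_{T_{\mathcal S}|D'})$. This divergence never exceeds $2sL$, so bad pilots contribute $O(sLp^{-3})$.

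When both pilots are good, bound it by the divergence between the two Gaussian laws of $Z_{\mathcal S}$. Their covariances have eigenvalues in $[\eta,1]$ and differ by $O(n^{-2/5})$ in spectral norm. If $i$ is outside the pilot sample, the expected squared distance between their means is $O(s/n)$. If $i$ is inside, it is $O(n^{-3/5}+sn^{-4/5})$. This follows from Lemma 2 and from $\operatorname{Var}\{(\tilde\Theta Xe-\tilde\Theta'Xe')_j\}\le Cn^{-4/5}$. The first term of (6) is thus $O(n^{-3/5})$.

*Step 2: hidden Gaussian noise.* Put $\mathcal S'=\mathcal S\cup\operatorname{supp}\tilde\beta$ and $\mathcal N=[p]\setminus\mathcal S'$. Let $\mathcal F_0$ be generated by the pilot sample, $D_{A\cup\{i\}}$, all responses, and all covariates in $\mathcal S'$. The residuals are $\mathcal F_0$-measurable, so $Z$ is Gaussian given $\mathcal F_0$.

Let $\bar\psi=\mathsf E\psi''(X^\top\beta)$. By Bernstein's inequality, there is an event $\mathcal E\in\mathcal F_0$ of probability $1-O(p^{-3})$ on which the pilot is good and
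$$n_1^{-1}\sum_k e_k^2\ge(1-\rho)\bar\psi-o(1).$$
The sum is over non-pilot records outside $A\cup\{i\}$.

The residual of $y^\top X$ after regression on $X_{\mathcal S'}$ is independent of $X^\top\beta$. Therefore
$$\bar\psi\operatorname{Var}(y^\top X\mid X_{\mathcal S'})\ge\min_{\operatorname{supp}\alpha\subset\mathcal S'}(y-\alpha)^\top H(y-\alpha)\ge y^\top Hy-\|(Hy)_{\mathcal S'}\|_2^2/h.$$
Take $y=\Theta u$ for a unit vector $u$. On $\mathcal E$,
$$\begin{aligned}\operatorname{Var}(u^\top Z\mid\mathcal F_0)&\ge(1-\rho)h_1\big(u^\top\Theta u-\|u_{\mathcal S'}\|_2^2/h\big)+1-h_1u^\top\Theta u-o(1)\\&\ge(1-\rho)\|u_{\mathcal N}\|_2^2+\rho\eta-o(1).\end{aligned}$$
After enlarging the probability space, we may thus write $Z=U+\sqrt{1-\rho}\,G_{\mathcal N}$ on $\mathcal E$. Here, given $(\mathcal F_0,U)$, the vector $G_{\mathcal N}$ is standard normal on $\mathcal N$ and zero elsewhere. Off $\mathcal E$, set $U=Z$.

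Dividing (3) by the moment generating function of the Gaussian part gives, for $0\le t\le2\sqrt L$,
$$\mathsf P(|U_j|\ge t,\ j\in\mathcal N,\ \mathcal E)\le e^{-t^2/(2\rho)+o(L)}.$$
Apply Lemma 3 on unit intervals, and use $\chi_v\le1$ beyond $2\sqrt L$. This yields
$$\mathsf E[\chi_v(U_j);\ j\in\mathcal N,\ \mathcal E]\le p^{-1-\eta+o(1)}.\tag{7}$$

*Step 3: null coordinates.* Complete $(q_v)$ to a distribution $q$ by setting $q_0=1-\sum_{\mathcal V}q_v\ge1/2$. For any distribution $P$ on $\mathcal V\cup\{0\}$,
$$\mathrm{KL}(P\|q)\le CnL\sum_{v\in\mathcal V}\min\{(P_v-q_v)^2/q_v,\ |P_v-q_v|\}.\tag{8}$$
Indeed, each term $P_v\log(P_v/q_v)-P_v+q_v$ is at most $(P_v-q_v)^2/q_v$. It is also at most $CL|P_v-q_v|$. The term $v=0$ is handled by $(P_0-q_0)^2\le2n\sum_{\mathcal V}(P_v-q_v)^2$.

Given $\mathcal F=\sigma(\mathcal F_0,U,T_{\mathcal S})$, the coordinates of $T_{\mathcal S^c}$ are independent. The second term of (6) is therefore at most $\sum_{j\notin\mathcal S}\mathsf E\,\mathrm{KL}(P_{T_j|\mathcal F}\|q)$. This sum has three parts:

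- The event $\mathcal E^c$ contributes $O(Lp^{-2})$.
- The coordinates in $\mathcal N$ contribute at most $p^{-\eta+o(1)}$, by (7) and (8).
- The at most $s$ coordinates in $\mathcal S'\setminus\mathcal S$ contribute at most $p^{-\eta+o(1)}$, by (4) and (8).

Hence (6) is $O(n^{-3/5})$. ∎

**Upper bounds in Theorems 2 and 4.** First let $M$ be fixed. By (4) and independence across sites, a null coordinate is selected with probability at most $(2n+1)^Mp^{-1-\eta+o(1)}$. Together with (1) and (3), this shows that the following hold with probability $1-p^{-c}$:

- No null coordinate is selected.
- For all $m$ and $j\in\mathcal S$, the value $v_{mj}=\operatorname{round}(Z_j^{(m)})$ is within $\eta\sqrt L$ of $\mu_j^{(m)}$.
- For all such $m$ and $j$, $T_j^{(m)}=v_{mj}\mathbf 1\{v_{mj}\in\mathcal V\}$.

The loss in any coordinate is polynomial in $n$. False selections and the exceptional event therefore contribute $o(1)$ to the normalized risk.

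Suppose $j\in\mathcal S$ is not selected. Then $v_{mj}^2\le2L'R(a_{T_j^{(m)}}\vee\eta)$ for every $m$. Concavity gives
$$M^{-1}\sum_m(\mu_j^{(m)})^2\le2L\big[R\{(1/M+2\eta)\wedge1\}+C\eta\big].$$
If $j$ is selected, then $(T_j^{(m)}-\mu_j^{(m)})^2\le2L\{R(\eta)+C\eta\}$ for every $m$. Sum over $\mathcal S$ and let $\eta\downarrow0$ to obtain the bound $R(1/M)$.

If $M\to\infty$, apply the central rule within groups of between $M_0$ and $2M_0$ sites, and then let $M_0\to\infty$. This gives the bound $R(0)$.

For Theorem 4(i), take $\eta$ small. On the event above, $v_{mj}^2\ge2L'(1-\delta)r_{mj}$ whenever $r_{mj}\ge R(0)$. For each $j\in\mathcal S$, either some site reports evidence $1+\eta$, or the total evidence is at least $1+\delta-M\eta\ge1+\eta$. In both cases $j$ is selected. ∎

### A.3 Test functions

The lower bounds use functions of a $z$-score that can be estimated from a fraction $\rho$ of the records. Define
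$$(P_\rho w)(x)=\mathsf Ew(\sqrt\rho\,x+\sqrt{1-\rho}\,G),\qquad\|w\|^2=\mathsf E|w(G)|^2.$$
If $w(y)=\int e^{\mathrm i\omega y}\nu(d\omega)$, let $\|w\|_*$ be the total variation of $\nu$.

Put $\kappa=\coth\vartheta$, and let $\mathrm{He}_k$ be the monic Hermite polynomials. The functions
$$\varphi_k(x)=\kappa^{1/4}\gamma(\sqrt\kappa x)^{1/2}\,\mathrm{He}_k(\sqrt\kappa x)/\sqrt{k!}$$
form an orthonormal basis of $L^2(dx)$.

**Lemma 4.** Let $g=\sum_{k\le l}g_k\varphi_k$ be real with $\sum g_k^2\le1$. Then $g^2/\gamma=P_\rho w$ for a real function $w$ with
$$\max(\|w\|^2,\|w\|_*)\le C(l+1)^3e^{2l\vartheta}.$$

*Proof.* Write $N(x;m,\sigma^2)$ for the normal density, allowing complex $m$. With $y=z+z'=y_1+\mathrm iy_2$, the Hermite generating function gives
$$\sum_{k,k'}\varphi_k(x)\varphi_{k'}(x)\frac{z^kz'^{k'}}{\sqrt{k!k'!}}=e^{zz'}N(x;y/\sqrt\kappa,1/\kappa).$$
Let $d=e^{-\vartheta}$, so that $1-\rho d=1/\kappa$. The right side divided by $\gamma(x)$ equals $P_\rho w_{z,z'}(x)$, where
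$$w_{z,z'}(u)=e^{zz'}N(u;y\sqrt{\sinh\vartheta},1-d)/\gamma(u).$$
Gaussian integration gives, with constants depending only on $d$,
$$\log\|w_{z,z'}\|=\frac{|y|^2}{4d}-\frac{\operatorname{Re}\{(z-z')^2\}}4+\text{const}\le\frac{|z|^2+|z'|^2}{2d}+C,$$
$$\log\|w_{z,z'}\|_*=\frac{y_1^2}{4d^2}+\frac{y_2^2}{4d}-\frac{\operatorname{Re}\{(z-z')^2\}}4+\text{const}\le\frac{|z|^2+|z'|^2}{2d^2}+C.$$
Let $w_{kk'}/\sqrt{k!k'!}$ be the Taylor coefficients of $w_{z,z'}$. Apply Cauchy's estimate with squared radii $kd,k'd$ for the first norm, and $kd^2,k'd^2$ for the second. With $C_{kk'}=C\{(k+1)(k'+1)\}^{1/4}$, we obtain
$$\|w_{kk'}\|\le C_{kk'}d^{-(k+k')/2},\qquad\|w_{kk'}\|_*\le C_{kk'}d^{-(k+k')}.$$
Take $w=\sum g_kg_{k'}w_{kk'}$ and use $(\sum|g_k|)^2\le l+1$. ∎

**Lemma 5.** Fix $a,b>0$ with $a/b\le t_3$, and put $r=(a+b)R\{a/(a+b)\}$. There is a real $w$ such that $f=P_\rho w$ satisfies
$$f\ge0,\qquad\mathsf Ef(G)\le C,\qquad\max(\|w\|^2,\|w\|_*)\le p^{b+o(1)},$$
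and $f(x)\ge p^{r-a-o(1)}$ uniformly for $x=\sqrt{2rL}+O(L^{1/4})$.

*Proof. Range I.* Take $l=\lfloor bL/(2\vartheta)\rfloor$ and $f=\varphi_l^2/\gamma$. By Lemma 4, only the last claim needs proof. We have $y:=\sqrt\kappa x=2\sqrt l\cosh(\zeta'/2)$ with $\zeta'=\zeta+o(1)$.

Let $\lambda_t=(y+\sqrt{y^2-4t})/2$, which decreases in $t$. The recurrence $\mathrm{He}_{k+1}=y\,\mathrm{He}_k-k\,\mathrm{He}_{k-1}$ gives $\mathrm{He}_{k+1}(y)/\mathrm{He}_k(y)\ge\lambda_k$ for $k<l$, by induction. Hence
$$2\log\mathrm{He}_l(y)\ge2\int_0^l\log\lambda_t\,dt=l\log l+l\zeta'+le^{-\zeta'}.$$
Stirling's formula yields $\log\varphi_l(x)^2\ge-l(\sinh\zeta'-\zeta')-o(L)=-aL-o(L)$. Since $1/\gamma(x)=p^{r+o(1)}$, the claim follows.

*Range III.* Take $w(y)=p^b\exp\{-L(y-\sqrt{2bL})^2/2\}$. Then $\|w\|_*=p^b$, $\mathsf Ew(G)\le C$ and $\|w\|^2\le Cp^b$. Moreover
$$\log_pf(x)=b-\frac{(\sqrt b-\sqrt{\rho r})^2}{1-\rho}+o(1)=r-\frac{(\sqrt r-\sqrt{\rho b})^2}{1-\rho}+o(1)=r-a+o(1).$$

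*Interior of range II.* Write $(a,b)=(a_1,b_1)+(a_2,b_2)$ with $a_k/b_k=t_k$. Since $r$ is linear in $(a,b)$ on this range, $r=r_1+r_2$. Let $w_1,w_2$ be the functions already constructed, put $c_k=\sqrt{r_k/r}$, and define
$$w(y)=\mathsf E\,w_1(c_1y+c_2G)\,w_2(c_2y-c_1G).$$
By rotation invariance, $f$ is obtained from $f_1,f_2$ by the same formula. The Gaussian means multiply, and each norm of $w$ is at most the product of the corresponding norms of $w_1$ and $w_2$. Restricting to $|G|\le1$ gives the lower bound on $f$. ∎

### A.4 Lower bounds

**The hard instances.** Fix $h'$ slightly above $h$, and take $\Sigma^{(m)}=\{h'/\psi''(0)\}\mathbb I$. Choose $s$ disjoint blocks of $p'=\lfloor p/s\rfloor$ coordinates. In each block, make one uniformly chosen coordinate active, with coefficient $\{2r_mL/(nh')\}^{1/2}$ at site $m$.

Fix one block $\mathcal B$ and condition on the choices in the other blocks. Let $\mathsf P_j$ be the law when $j\in\mathcal B$ is active, and $\mathsf P_0$ the law when no coordinate of $\mathcal B$ is active. For large $n$, all these parameters belong to $\mathcal P$. The estimates below are uniform in the conditioning.

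**Reduction to a Gaussian shift.** Consider one site and write $r=r_m$. Let $x_j\in\mathbb R^n$, $j\in\mathcal B$, be its standardized columns, and put $\theta^2=2rL/\{n\psi''(0)\}$. In this section, $e_i$ denotes the residual of $Y_i$ under $\mathsf P_0$, clipped to $[-\log n,\log n]$ and rounded to $n^{-1}\mathbb Z$.

Under $\mathsf P_0$, the vector $e$ is independent of these columns and has entropy $O(n\log n)$. By Hoeffding's inequality, the event
$$\mathcal C=\big\{\big|\,\|e\|_2^2/\{n\psi''(0)\}-1\big|\le n^{-1/4}\big\}$$
fails with probability $O(p^{-3})$. Put
$$u=e/\|e\|_2,\qquad S_j=u^\top x_j,\qquad\mu=\theta\|e\|_2,\qquad\ell_j=\exp(\mu S_j-\mu^2/2),$$
where $u$ is an arbitrary unit vector if $e=0$. On $\mathcal C$, $\mu=\sqrt{2rL}+o(1)$.

Let $\mathsf P_j'$ have density $\prod_m\ell_j^{(m)}$ with respect to $\mathsf P_0$. For one record, the log likelihood ratios of $\mathsf P_j$ and $\mathsf P_j'$ differ by $O(L/n)$ in $L^4(\mathsf P_0)$, by Taylor expansion of $\psi$. Both ratios have bounded second moments. The inequality $(\sqrt x-\sqrt y)^2\le\frac14(x+y)\log^2(x/y)$ then bounds the squared Hellinger distance per record by $CL^2/n^2$. The total is $O(ML^2/n)=o(1)$, so we may replace $\mathsf P_j$ by $\mathsf P_j'$.

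Under $\mathsf P_0$, the data sets of the sites remain independent given $\Pi$. This follows by induction, since each message involves the data and private randomness of only one site. The likelihood ratio of the transcript is therefore
$$\prod_m\Lambda_j^{(m)},\qquad\Lambda_j^{(m)}=\mathsf E_0(\ell_j^{(m)}\mid\Pi).\tag{9}$$

The next lemma is the only place where shielding is used.

**Lemma 6.** Let the protocol be $(\rho,p^{o(1)})$-shielded, and fix $\rho'\in(0,\rho)$. Let $w$ be real, possibly depending on $e$, with $\max(\|w\|^2,\|w\|_*)\le V\le p$. Put $f=P_{\rho'}w$ and $\bar f=\int f\gamma$. For every set $\mathcal L=\mathcal L(\Pi)\subset\mathcal B$ and every $0<\lambda\le1/(2V)$,
$$\mathsf E_0\Big[\mathbf 1_{\mathcal C}\sum_{j\in\mathcal L}\{f(S_j)-\bar f\}\Big]\le p^{o(1)}/\lambda+\lambda V\,\mathsf E_0|\mathcal L|+1.$$

*Proof.* Fix $\varrho\in(\rho',\rho)$. Let $A$ contain each record independently with probability $\varrho$, independently of everything else. Given $e\in\mathcal C$, let $f(u^\top x)=\sum_{B\subset[n]}f_B(x_B)$ be the Hoeffding decomposition under $x\sim N(0,\mathbb I_n)$. Define
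$$W_A(x)=\sum_{B\subset A}\varrho^{-|B|}f_B(x_B).$$
This function depends on $x$ only through $x_A$. It satisfies $\mathsf E_AW_A(x)=f(u^\top x)$ and $\mathsf E_xW_A(x)=\bar f$.

*Second moment.* The degree-$k$ Hermite component of $f(u^\top x)$ involves only sets with $|B|\le k$. The operator $P_{\rho'}$ multiplies the degree-$k$ component of $w$ by $\rho'^{k/2}$. Therefore
$$\mathsf E_{A,x}W_A^2=\sum_B\varrho^{-|B|}\mathsf Ef_B^2\le\|w\|^2\le V.$$

*Uniform bound.* Choose $\delta>0$ with $1/\varrho+\delta/\varrho^2=1/\rho'$. Put $\alpha_1=\sum_Au_i^2$ and $\alpha_2=\sum_Au_i^2x_i^2$, and let
$$\mathcal G=\{|A|\le\rho n,\ \alpha_1\le\varrho+\delta,\ \alpha_2\le\varrho+\delta\}.$$
Since $\max_iu_i^2\le C\log^2n/n$, Bernstein's inequality gives $\mathsf P(\mathcal G^c\mid e)\le e^{-\sqrt n}$.

Applied to $e^{\mathrm itu^\top x}$, the construction of $W_A$ gives
$$\prod_{i\notin A}m_i\prod_{i\in A}\{m_i+(e^{\mathrm itu_ix_i}-m_i)/\varrho\},\qquad m_i=e^{-t^2u_i^2/2}.$$
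For $i\in A$, the squared modulus of the factor is
$$\frac{\{\varrho+(1-\varrho)(1-m_i)\}^2+2(1-\varrho)m_i\{1-\cos(tu_ix_i)\}}{\varrho^2}\le\exp\Big\{(1-\varrho)t^2u_i^2\Big(\frac1\varrho+\frac{x_i^2}{\varrho^2}\Big)\Big\}.$$
On $\mathcal G$, the log modulus of the whole product is thus at most
$$\tfrac12t^2\{-1+\alpha_1/\varrho+(1-\varrho)\alpha_2/\varrho^2\}\le\tfrac12t^2(1/\rho'-1).$$
Now $f(y)=\int e^{\mathrm i\omega\sqrt{\rho'}y-(1-\rho')\omega^2/2}\nu(d\omega)$. Taking $t=\omega\sqrt{\rho'}$ shows that $|W_A|\le\|w\|_*\le V$ on $\mathcal G$.

*Change of measure.* Let $\overline W_A=W_A\mathbf 1_{\mathcal G}$, which vanishes when $|A|>\rho n$. For each fixed $A$ with $|A|\le\rho n$, shielding and the chain rule give
$$I(\Pi,e;X_{A,\mathcal B})\le n\epsilon+O(n\log n)=p^{o(1)}.$$
Conditionally on $(\Pi,e)$, apply the Donsker–Varadhan inequality $\mathsf E_P\Phi\le\mathrm{KL}(P\|Q)+\log\mathsf E_Qe^\Phi$. Take $Q$ to be the standard Gaussian law of $X_{A,\mathcal B}$, and
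$$\Phi=\lambda\sum_{j\in\mathcal L}\{\overline W_A(x_j)-\mathsf E_x\overline W_A\}.$$
Under $Q$, the summands of $\Phi$ are independent, centered and bounded by 1. Hence $\log\mathsf E_Qe^\Phi\le\lambda^2|\mathcal L|\,\mathsf E_xW_A^2$.

Average over $A$, $\Pi$ and $e\in\mathcal C$, and divide by $\lambda$. By Cauchy–Schwarz, removing the truncation costs at most $2p(Ve^{-\sqrt n})^{1/2}\le1$. ∎

**Lemma 7.** Suppose that one of the following holds.

(a) The protocol is one-shot and $(\rho,p^{o(1)})$-shielded, $M$ is fixed, and $r_m<R_\rho(a_m)$ for some $a_m\in(0,1-\rho)$ with $\sum a_m<1$.

(b) The protocol is $(\rho,p^{o(1)})$-shielded, and $r_m\equiv r<R_\rho(0)$.

(c) $\Pi$ is the full data, $M$ is fixed, and $r_m\equiv r<1/M$.

Then every set $\widehat{\mathcal L}(\Pi)\subset\mathcal B$ of size at most $n$ satisfies
$$\frac1{p'}\sum_{j\in\mathcal B}\mathsf P_j(j\in\widehat{\mathcal L})\to0.$$

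*Proof.* (a) Sites with $r_m=0$ have $\Lambda_j^{(m)}=1$. Fix another site and drop its index. Let $\mathcal L=\{j:\Lambda_j>p^a\}$. By Markov's inequality, $\mathsf E_0|\mathcal L|\le p^{1-a}$.

Choose $\rho'<\rho$ such that $t=r/R_{\rho'}(a)<1$. Apply Lemma 5 at $\rho'$ to the pair $(ta,t(1-a))$. Lemma 6, with $V=p^{1-a}$ and $\lambda=1/(2V)$, then gives
$$\mathsf E_0\Big[\mathbf 1_{\mathcal C}\sum_{j\in\mathcal L}f(S_j)\Big]\le p^{1-a+o(1)}.$$
The event $\mathcal C\cap\{|S_j-\mu|\le L^{1/4}\}$ has $\mathsf P_j'$-probability $1-o(1)$. On this event, $\ell_j=p^{r+o(1)}\le p^{ta+o(1)}f(S_j)$.

Since the protocol is one-shot, $\mathcal L$ depends only on the seed and this site's message. Using $f\ge0$, we obtain
$$\sum_j\mathsf P_j'(j\in\mathcal L)=\mathsf E_0\sum_{j\in\mathcal L}\ell_j\le o(p')+p^{1-(1-t)a+o(1)}=o(p').$$
Apply this at every site. On average over $j$, the ratio (9) is at most $p^{\sum a_m}$ with $\mathsf P_j'$-probability $1-o(1)$. Therefore
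$$\frac1{p'}\sum_j\mathsf P_j'(j\in\widehat{\mathcal L})\le o(1)+np^{\sum a_m}/p'\to0.$$

(c) The same last step applies, because the likelihood ratio is $p^{Mr+o_P(1)}$ under $\mathsf P_j'$.

(b) Choose $\rho'<\rho$ and $b<1$ with $r<bR_{\rho'}(0)$. Let $\vartheta$, $\kappa$ and $\varphi_k$ refer to $\rho'$, and put $l=\lfloor bL/(2\vartheta)\rfloor$. Expand $g=\gamma(\cdot-\mu)^{1/2}=\sum g_k\varphi_k$. A Gaussian integral gives
$$\Big|\sum_k\frac{g_kz^k}{\sqrt{k!}}\Big|=\Big|\int g(x)\varphi_0(x)e^{z\sqrt\kappa x-z^2/2}dx\Big|\le C\exp\Big\{\frac{|z|^2}2-\frac{|z-\sqrt\kappa\mu/2|^2}{1+\kappa}\Big\}.$$
Cauchy's estimate on $|z|=\sqrt k$ yields
$$|g_k|\le Ck^{1/4}\exp\{-(\sqrt k-\sqrt\kappa\mu/2)^2/(1+\kappa)\}.$$
On $\mathcal C$, our choice of $b$ gives $\kappa\mu^2/4\le(1-c)l$. Thus $\sum_{k>l}g_k^2\le p^{-c}$.

Put $f=(\sum_{k\le l}g_k\varphi_k)^2/\gamma$. Then $\bar f\le1$. Since $\ell_j=(g^2/\gamma)(S_j)$, we also have $\mathsf E_0(|f(S_j)-\ell_j|\mid e)\le p^{-c}$ on $\mathcal C$.

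By Lemma 4, Lemma 6 applies with $V=p^{b+o(1)}$ and $\lambda=p^{-(1+b)/2}$. Taking $\mathcal L=\{j:\Lambda_j>1\}$ gives
$$\sum_j\mathsf E_0(1-\Lambda_j)_+=\sum_j\mathsf E_0(\Lambda_j-1)_+=\mathsf E_0\sum_{j\in\mathcal L}(\ell_j-1)\le p^{1-c}.$$
Finally, $(1-\prod_m\Lambda_j^{(m)})_+\le\sum_m(1-\Lambda_j^{(m)})_+$. The total variation distance between the laws of $\Pi$ under $\mathsf P_j'$ and $\mathsf P_0$, averaged over $j$, is therefore at most $Mp^{1-c}/p'\to0$. Since $\sum_j\mathsf P_0(j\in\widehat{\mathcal L})\le n$, the claim follows. ∎

### A.5 Completion of the proofs

**From selection to estimation.** Take $r_m\equiv r$, so that all sites share a vector $\beta$ with nonzero entries $\beta_*=\{2rL/(nh')\}^{1/2}$. By convexity, the loss is at least $\|\bar\beta-\beta\|_2^2$, where $\bar\beta=M^{-1}\sum_m\hat\beta^{(m)}$.

Let $\widehat{\mathcal L}$ index the $n$ largest entries of $|\bar\beta|$ in a block. If it misses the active coordinate $j$, the loss in that block is at least
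$$n\bar\beta_j^2+(\beta_*-|\bar\beta_j|)^2\ge\frac n{n+1}\beta_*^2.$$
Sum over the $s$ blocks. Whenever Lemma 7 applies, the normalized risk is at least $rh/h'-o(1)$. We then let $h'\downarrow h$.

**Theorem 3.** Use Lemma 7(b) and let $r\uparrow R(0)$.

**Theorem 2.** By passing to subsequences, assume that $M$ is constant or tends to infinity. The upper bounds were proved in Section A.2. If $M\to\infty$, the lower bound is Theorem 3. If $M$ is constant, every $r<R(1/M)$ satisfies $r<R(a)$ for some $0<a<\min(1/M,1-\rho)$, so Lemma 7(a) applies.

**Corollary 1.** Lemma 7(c) gives the lower bound. For each fixed $\rho$, a $(\rho,n^{-1/2})$-shielded protocol is $(\rho_n,n^{-1/2})$-shielded for large $n$. The upper bound follows from Theorem 2, since $R_\rho(1/M)\to1/M$ as $\rho\to0$.

**Theorem 4(ii).** Choose $a_m\in(J_\rho(r_m),1-\rho)$ with $\sum a_m<1$. Choose $h'$ so close to $h$ that $r_mh'/h<R(a_m)$ for all $m$. Apply Lemma 7(a) with signal strengths $r_mh'/h$. Take $\widehat{\mathcal L}=\widehat{\mathcal S}\cap\mathcal B$ if this set is a singleton, and $\widehat{\mathcal L}=\emptyset$ otherwise. The average probability of exact recovery then tends to zero. ∎
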